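# A Short Construction of Randomized Online Algorithms from Algorithms with Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Böckenhauer, Geulen, Komm, and Unger showed that, in a task system with bounded switching costs, a small amount of advice can be replaced by randomization at almost no loss in the competitive ratio. Their proof has four layers: the weighted majority bound, a coupling that makes changes of the expert rare, a doubling scheme for the learning rate, and restarts for growing advice.

We replace all four by one rule and one potential argument. Each expert receives a random handicap once, and the algorithm follows the expert for which the handicap plus the square root of the accumulated cost is smallest. The proof is self-contained and treats constant and unbounded advice together. It also gives a stronger bound: the leading constant drops from 25 to 7, the cube of the advice complexity is replaced by its first power, and the costs need not be normalized.

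## 1 Introduction

An online algorithm must answer every request before it sees the next one. Advice complexity asks how much this ignorance matters. An oracle writes information about the input on a tape, and one counts the bits needed to reach a given competitive ratio [4, 9]. An algorithm that reads $\rho$ bits amounts to at most $2^\rho$ ordinary online algorithms, called experts, of which the oracle picks a good one. Without the oracle, one has to find a good expert while serving the requests.

Böckenhauer, Geulen, Komm, and Unger [3] did this for task systems [5] in which changing the expert costs at most $B$. Suppose that an algorithm with advice pays at most $\gamma C_{\mathtt{opt}}+\alpha$, where $C_{\mathtt{opt}}$ is the optimal cost. For constant advice complexity $\rho^*$, their main result [3, Theorem 4] provides a randomized algorithm $\mathtt A'$ and a constant $\beta$ with

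$$\mathbf E[C_{\mathtt A'}]\le \gamma C_{\mathtt{opt}}+25\sqrt{B\rho^*\gamma C_{\mathtt{opt}}}+\beta. \tag{1}$$

For $\rho(T)$ advice bits on instances of length $T$, they assume $C_{\mathtt{opt}}\in\omega(\rho(T)^3)$ and state [3, Theorem 8]

$$\mathbf E[C_{\mathtt A'}]\le \gamma C_{\mathtt{opt}}+25\sqrt{B\rho(T)^3\gamma C_{\mathtt{opt}}}+25\sqrt{B\rho(T)^3\alpha}+\beta. \tag{2}$$

Their argument imports the analysis of randomized weighted majority [12] and bounds the number of expert changes using the shrinking dartboard [7]. It then tunes the learning rate by doubling, and restarts the resulting algorithm whenever $\rho$ grows.

The simplest earlier route we know is that of Blum and Burch [2]. For a prescribed $\varepsilon$, they combine finitely many algorithms at the loss of a factor $1+\varepsilon$ and an additive constant. This replaces the first two layers, but (1) still requires tuning $\varepsilon$ online, and (2) requires handling a growing set of experts. Mikkelsen [13] treats sublinear advice, also for a prescribed $\varepsilon$, for a class of problems that includes finite metrical task systems.

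In this paper, we prove (1) and (2) with a single algorithm that has no rounds and never changes a parameter. Two observations make this possible. First, the square root flattens as its argument grows, so a fixed perturbation of $\sqrt C$ has the effect of a decreasing learning rate. Second, $(\sqrt C+h)^2$ grows slightly faster than $C$, and the surplus pays for the changes of the expert.

Several ingredients are known. Following a perturbed leader goes back to Hannan [8]. Exponential perturbations, the comparison of successive leaders, and the use of memorylessness to limit switching are due to Kalai and Vempala [11]; for the formulation by hazard rates, see [1]. Hutter and Poland [10] handle countably many experts by adding penalties. They also consider expert-dependent scales, and our Lemma 1 is a second-moment version of their union bound. Their setting has no switching costs, and they obtain a bound of our order by varying the learning rate and building a hierarchy of learners. Potentials that pay for losses and switches together appear in [6, 14], where the regret is bounded in terms of the number of time steps. To our knowledge, the perturbation of square roots and its analysis by the squared minimum are new. We use none of the cited results in our proofs.

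Section 2 describes the model. Section 3 contains the algorithm and its entire analysis, and Section 4 reads off (1) and (2). Section 5 adds two remarks on the model.

## 2 Preliminaries

We work in the setting of [3]. In particular, the instance does not depend on the random choices of the algorithm. We write $x^+=\max\{x,0\}$.

**Definition 1 (Task System).** *A task system has requests, answers, states, an initial state $s_0$, and non-negative cost functions $d$ and $p$, which may also declare a choice infeasible. In time step $t$ of an instance $\delta=(r^1,\dots,r^T)$, an online algorithm sees $r^t$ and then chooses a state $S^t$ and an answer $A^t$. It pays $d(S^{t-1},S^t)+p(r^t,S^t,A^t)$, where $S^0=s_0$.*

An *expert* is a feasible deterministic online algorithm. For an expert $e_i$, let $S_i^t$ be its state and $c_i^t$ its cost in step $t$. Let $C_i^t=c_i^1+\dots+c_i^t$, with $C_i^0=0$. The total cost of an algorithm $\mathtt A$ is $C_{\mathtt A}$. Two assumptions on a set of experts are made in [3].

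**Assumption 1 (Normalized Expert Costs).** *On every instance, $c_i^t\le1$ for all $i$ and $t$.*

**Assumption 2 (Bounded Switching Costs).** *On every instance, $d(S_i^{t-1},S_j^t)\le B$ for all $i,j$ and $t\ge2$.*

We allow every $B>0$, whereas [3] rounds $B$ up to at least 1. To *follow* an expert in a step means to copy its state and its answer. Under Assumption 2, following $e_j$ in step $t$ is always feasible. It costs $c_j^t$, plus at most $B$ if a different expert was followed in step $t-1$.

**Definition 2 (Algorithm with Advice).** *An online algorithm $\mathtt A$ is $\gamma$-competitive with advice complexity $\rho$ if there is a constant $\alpha\ge0$ with the following property. For every $T$ and every instance $\delta$ of length at most $T$, the oracle supplies an advice tape of which $\mathtt A$ reads at most the first $\rho(T)$ bits, and with which it pays at most*

$$K=K(\delta)=\gamma C_{\mathtt{opt}}(\delta)+\alpha .$$

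Fixing the tape, with zeros in the unread positions, turns $\mathtt A$ into an expert. The *associated set* $\mathfrak A(T)$ consists of the experts that the oracle selects for instances of length at most $T$. This is how we read Definition 15 of [3], whose algorithm also moves between the sets for different lengths. We use only three facts:

- $\mathfrak A(1)\subseteq\mathfrak A(2)\subseteq\cdots$;
- $|\mathfrak A(T)|\le2^{\rho(T)}$;
- on each instance of length $T$, some member of $\mathfrak A(T)$ pays at most $K$.

## 3 Randomized Algorithms from Algorithms with Advice

Let $e_1,e_2,\dots$ be an infinite list of experts that satisfies Assumption 2. A finite list is extended by repeating its last entry. Set

$$a_i=\sqrt{B\ln(i+1)}\qquad\text{and}\qquad\lambda_i=2a_i/B .$$

**Algorithm 1 (Square-Root Leader, $\mathtt{SRL}$)**

1. Draw independent exponential variables $Z_1,Z_2,\dots$, where $\mathbf{Pr}[Z_i>z]=e^{-\lambda_iz}$ for $z\ge0$.
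2. In step $t$, follow the expert $e_i$ that minimizes $\sqrt{C_i^t}+2a_i-Z_i$, taking the smallest index in case of a tie.

This is an online algorithm, since the values $C_i^t$ are determined by $r^1,\dots,r^t$. We first show that the perturbations rarely exceed the numbers $a_i$ by much.

**Lemma 1.** *The random variable $Y=\sup_i\,(Z_i-a_i)^+$ satisfies $\mathbf E[Y^2]\le a_1^2$.*

*Proof.* The event $Z_i>a_i$ has probability $e^{-\lambda_ia_i}=(i+1)^{-2}$. Given this event, $Z_i-a_i$ is again exponential, with second moment $2/\lambda_i^2=B/(2\ln(i+1))\le B$. Bounding the supremum of the squares by their sum gives

$$\mathbf E[Y^2]\le B\sum_{i\ge1}(i+1)^{-2}=B\,(\pi^2/6-1)\le B\ln2=a_1^2. \qquad\square$$

In particular, $Y$ is almost surely finite. (On the exceptional null event, let the algorithm follow $e_1$.) Define the *handicap* and the *score* of $e_i$ by

$$h_i=2a_i-Z_i+Y\qquad\text{and}\qquad \sigma_i^t=\sqrt{C_i^t}+h_i .$$

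Scores never decrease over time, and

$$a_i\le h_i\le2a_i+Y. \tag{3}$$

Since $a_i\to\infty$, the minimum $M_t=\min_i\sigma_i^t$ is attained for every $t\ge0$. We call the smallest index that attains it the *leader* $\ell_t$. The shift $Y$ is the same for all experts, so $\mathtt{SRL}$ follows $e_{\ell_t}$ in step $t$.

Next, we show that the growth of $M_t^2$ pays both for the leader and for the changes of the leader.

**Lemma 2.** *For every step $t\ge1$,*

$$\mathbf E\big[c^t_{\ell_t}\big]+B\cdot\mathbf{Pr}[\ell_t\ne\ell_{t-1}]\le\mathbf E\big[M_t^2-M_{t-1}^2\big].$$

*Proof.* Write $i=\ell_{t-1}$ and $j=\ell_t$. For each index $k$, let

$$G_k=\min_{m\ne k}\sigma_m^{t-1}-\sigma_k^{t-1},\qquad \Delta_k=\sqrt{C_k^t}-\sqrt{C_k^{t-1}},\qquad X_k=\min\{G_k^+,\Delta_k\}.$$

Thus $G_k$ is the lead of $e_k$ before the step, and $\Delta_k$ is the non-random increase of its score. Only the old leader can have a positive lead, so $X_k=0$ for $k\ne i$.

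Expanding the squares gives $(\sigma_j^t)^2-(\sigma_j^{t-1})^2=c_j^t+2h_j\Delta_j$. Hence

$$M_t^2-M_{t-1}^2=c_j^t+2h_j\Delta_j+\big((\sigma_j^{t-1})^2-M_{t-1}^2\big),$$

where all three terms are non-negative. If $j=i$, the second term is at least $2a_i\Delta_i$ by (3). If $j\ne i$, then $\sigma_j^{t-1}\ge M_{t-1}+G_i$, so the third term is at least $2M_{t-1}G_i\ge2a_iG_i$. In both cases,

$$c_j^t+2a_iX_i\le M_t^2-M_{t-1}^2. \tag{4}$$

Now consider a fixed index $k$. Since scores never decrease, $k$ can lose the leadership in step $t$ only if $0\le G_k\le\Delta_k$. Condition on all $Z_m$ with $m\ne k$. As $Y$ cancels in $G_k$, the lead $G_k$ is then $Z_k$ plus a constant. Its density at any point $x$ is therefore at most $\lambda_k\mathbf{Pr}[G_k>x]$, and so

$$\mathbf{Pr}[0\le G_k\le\Delta_k]\le\lambda_k\int_0^{\Delta_k}\mathbf{Pr}[G_k>x]\,dx=\lambda_k\mathbf E[X_k].$$

Averaging removes the conditioning. Summing over $k$ and using $B\lambda_k=2a_k$, we obtain

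$$B\cdot\mathbf{Pr}[j\ne i]\le\sum_k\mathbf E[2a_kX_k]=\mathbf E[2a_iX_i].$$

Together with (4), this proves the lemma. $\square$

**Theorem 1.** *For every instance of length $T$ and every $n\ge1$,*

$$\mathbf E[C_{\mathtt{SRL}}]\le\Big(\sqrt{C_n^T}+3\sqrt{B\ln(n+1)}\Big)^2.$$

*Proof.* The left-hand side in Lemma 2 bounds the expected cost of $\mathtt{SRL}$ in step $t$. Summing over $t$ gives $\mathbf E[C_{\mathtt{SRL}}]\le\mathbf E[M_T^2]$. By (3), we have $0\le M_T\le\sqrt{C_n^T}+2a_n+Y$. The triangle inequality in $L^2$ and Lemma 1 now yield

$$\sqrt{\mathbf E[M_T^2]}\le\sqrt{C_n^T}+2a_n+a_1\le\sqrt{C_n^T}+3a_n. \qquad\square$$

It remains to list the experts of an algorithm with advice in their natural order.

**Theorem 2.** *Let $\mathtt A$ be a $\gamma$-competitive online algorithm with advice complexity $\rho$ for a task system, and let all sets $\mathfrak A(T)$ satisfy Assumption 2 with the bound $B$. Then there is a randomized online algorithm $\mathtt A'$ without advice such that, on every instance of length $T$ with $\rho(T)\ge1$,*

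$$\mathbf E[C_{\mathtt A'}]\le K+7\sqrt{B\rho(T)K}+10B\rho(T),\qquad\text{where }K=\gamma C_{\mathtt{opt}}+\alpha.$$

*Proof.* List the members of $\mathfrak A(1)$, then the new members of $\mathfrak A(2)$, and so on. Any two of them lie in a common set $\mathfrak A(T)$, so the list satisfies Assumption 2. Let $\mathtt A'$ be $\mathtt{SRL}$ on this list.

On an instance of length $T$, some index $n\le2^{\rho(T)}$ has $C_n^T\le K$. Since $n+1\le3^{\rho(T)}$, we have $\ln(n+1)\le1.1\,\rho(T)$. Insert these bounds into Theorem 1 and expand the square, using $6\sqrt{1.1}\le7$ and $9\cdot1.1\le10$. $\square$

Both theorems extend to randomized experts, with their expected costs, if Assumption 2 holds for all outcomes. To see this, condition on the random bits of the experts and apply Jensen's inequality to the bound of Theorem 1, which is concave in $C_n^T$.

## 4 Constant and Unbounded Advice

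We now check that Theorem 2 contains both results of [3]. If $\rho$ is identically zero, we take $\mathtt A'=\mathtt A$, so we exclude this case.

**Corollary 1 (Theorem 4 of [3]).** *If the advice complexity in Theorem 2 is a constant $\rho^*$, then (1) holds, even with 7 in place of 25.*

*Proof.* Use $\sqrt K\le\sqrt{\gamma C_{\mathtt{opt}}}+\sqrt\alpha$ and set $\beta=\alpha+7\sqrt{B\rho^*\alpha}+10B\rho^*$. $\square$

**Corollary 2 (Theorem 8 of [3]).** *In the setting of Theorem 2, let Assumption 1 hold as well. Suppose that $K\ge\kappa$ on all sufficiently long instances, for some constant $\kappa>0$. Then (2) holds.*

The condition on $K$ follows from the assumption $C_{\mathtt{opt}}\in\omega(\rho(T)^3)$ that precedes Theorem 8 in [3]. It also holds whenever $\alpha>0$.

*Proof.* A step costs $\mathtt A'$ at most $B+1$, so instances of bounded length are absorbed by $\beta$. We may thus assume $K\ge\kappa$ and $\rho=\rho(T)\ge1$. If $\rho K\ge B$, then $B\rho\le\sqrt{B\rho^3K}$. Otherwise, $B\rho\le B^2/\kappa$. Theorem 2 therefore gives

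$$\mathbf E[C_{\mathtt A'}]\le K+17\sqrt{B\rho^3K}+10B^2/\kappa,$$

and (2) follows from $\sqrt K\le\sqrt{\gamma C_{\mathtt{opt}}}+\sqrt\alpha$. $\square$

Theorem 2 says more than (2). The expected cost is at most $(\gamma+o(1))\,C_{\mathtt{opt}}$ as soon as $C_{\mathtt{opt}}\in\omega(\rho(T))$.

Our proof also avoids a difficulty of the restarts in [3]. That argument needs, in each round, an already available expert that is at least as good as $\mathtt A$ in this round. The model does not guarantee one, since $\mathtt A$ may read all $\rho(T)$ bits in its first step. In $\mathtt{SRL}$, every expert takes part from the beginning.

## 5 Two Remarks on the Model

### 5.1 Finitely Many Random Bits per Step

Although Algorithm 1 mentions infinitely many random variables, they can be drawn on demand. Let $J$ be the largest $i$ with $Z_i>a_i$, or $0$ if there is none. Then

$$\mathbf{Pr}[J\le m]=\prod_{i>m}\big(1-(i+1)^{-2}\big)=\frac{m+1}{m+2}.$$

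Draw $J$ first. Given $J$, the variables $Z_i$ remain independent. They are unrestricted for $i<J$, conditioned on $Z_i>a_i$ for $i=J$, and conditioned on $Z_i\le a_i$ for $i>J$.

For $i>J$, the value in line 2 is at least $a_i$, which tends to infinity. Hence only finitely many experts can beat $e_1$ in a given step, and only these have to be simulated. Ties have probability zero, so finitely many random bits almost surely determine the leader.

### 5.2 Choosing the Expert Before the Request

A learning algorithm in the sense of [3] must choose its expert without knowing the costs of the current step. This is not required for (1) or (2), but our analysis covers it under Assumption 1.

Compute the leaders with $B+1$ in place of $B$, and follow $e_{\ell_{t-1}}$ in step $t$. The delay adds at most 1 for each change of the leader, so the total cost is at most

$$\sum_{t=1}^T\Big(c^t_{\ell_t}+(B+1)\,\mathbf 1[\ell_t\ne\ell_{t-1}]\Big).$$

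By Lemma 2, Theorem 1 holds for this algorithm with $B+1$ in place of $B$.

This also recovers the regret bound of [3, Theorem 3]. Suppose that there are $N\ge2$ experts, that $B\ge1$, and that the best expert has cost $L\ge\max\{B\ln N,\,256B^2\}$. Put $q=\ln(N+1)/\ln N$ and $u=\sqrt{B\ln N/L}$. The expected cost exceeds $L$ by at most

$$\big(6\sqrt{2q}+18qu\big)\sqrt{BL\ln N}\le29\sqrt{BL\ln N},$$

because $q\le1.06$ and $u\le1$ for $N\ge8$, while $q\le1.6$ and $u\le0.1$ for $N\le7$.
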